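\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,url,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\ftwo}{\mathbb{F}_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\ra}{\mathbf{a}}
\newcommand{\rf}{\mathbf{f}}
\newcommand{\rmm}{\mathbf{m}}
\newcommand{\ro}{\mathbf{o}}
\newcommand{\rs}{\mathbf{s}}
\newcommand{\rt}{\mathbf{t}}
\newcommand{\ru}{\mathbf{u}}
\newcommand{\rv}{\mathbf{v}}
\newcommand{\rw}{\mathbf{w}}
\newcommand{\rx}{\mathbf{x}}
\newcommand{\ry}{\mathbf{y}}
\newcommand{\rz}{\mathbf{z}}
\newcommand{\rA}{\mathbf{A}}
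\newcommand{\rS}{\mathbf{S}}
\newcommand{\rT}{\mathbf{T}}
\newcommand{\rV}{\mathbf{V}}

\title{Near-Optimality of Linear Sketching for XOR Streams of Length $2n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that linear sketching over $\ftwo$ is nearly space-optimal for XOR streams of length $2n$, where $n$ is the dimension. Suppose that a one-pass randomized algorithm with $c$ bits of memory solves a problem on every stream of at most $2n$ bit flips. Then the problem has a non-uniform $\ftwo$-sketch of dimension $c\cdot\polylog c$, whose error is larger by an arbitrarily small constant. This proves the streaming form of a conjecture of Kannan, Mossel, Sanyal and Yaroslavtsev~\cite{KMSY18}. Hosseini, Lovett and Yaroslavtsev~\cite{HLY19} obtained dimension $O(c)$ from streams of length $\Theta(n^2)$. We also show that $n\cdot\polylog c$ updates suffice for dimension $O(c)$.
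\end{abstract}

\section{Introduction}

Most algorithms for data streams with deletions store a random linear image of the data. A line of work starting with~\cite{LNW14} explains this by converting an arbitrary algorithm into a linear sketch of similar size. The conversion applies only to algorithms that remain correct on streams much longer than the data they describe. The question of practical interest is whether non-linear algorithms can do better when the stream is short.

In this paper we answer this question for updates modulo two. We show that an average of two updates per coordinate already leaves non-linear algorithms with at most a polylogarithmic advantage.

\paragraph{Sketching for short XOR streams.}
An \emph{XOR stream} of length $t$ is a sequence $i_1,\ldots,i_t\in[n]$. It describes the vector $x=e_{i_1}+\cdots+e_{i_t}\in\ftwo^n$. A streaming algorithm reads the sequence once and then has to report $f(x)$. Everything that it retains between updates counts as space, except for a read-only random string.

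\begin{definition}[$\ftwo$-sketching, \cite{KMSY18}]
An \emph{$\ftwo$-sketch of dimension $k$} is a distribution over functions of the form $x\mapsto h(\ell_1(x),\ldots,\ell_k(x))$, where the $\ell_i:\ftwo^n\to\ftwo$ are linear and $h$ is arbitrary. It computes $f$ with success probability $q$ if, for each $x$ in the domain of $f$, its value is $f(x)$ with probability at least $q$.
\end{definition}

A sketch of dimension $k$ can be maintained in $k$ bits on streams of any length. Hosseini, Lovett and Yaroslavtsev~\cite{HLY19} proved a converse, up to a constant factor, for algorithms that handle $\Theta(n^2)$ updates. They left open what happens for short worst-case streams. According to a conjecture of~\cite{KMSY18}, sketches should be optimal up to polylogarithmic factors already at length $2n$. Note that $n$ updates are needed just to reach every $x$. Our main result confirms this prediction.

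\begin{theorem}\label{thm:boolean}
Let $f$ be a total or partial Boolean function on $\ftwo^n$. Suppose that a streaming algorithm with $c\ge2$ bits of space computes $f$ with success probability $2/3$ on every XOR stream of length at most $2n$. Then $f$ has an $\ftwo$-sketch of dimension $O(c\log^{C}c)$ with success probability $2/3$, where $C$ is an absolute constant.
\end{theorem}

The bound does not depend on $n$. In particular, the space needed for streams of unbounded length is nearly the same as the space needed for streams of length $2n$.

\paragraph{Extensions to approximation and search.}
Our proof simulates the whole output distribution of the algorithm. It therefore applies to any \emph{problem}, by which we mean an assignment of a set of acceptable answers to every $x\in\ftwo^n$.

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ such that the following holds for all $c\ge1$ and $0<\eps\le1/4$. Suppose that a streaming algorithm with $c$ bits of space solves a problem with success probability $q$ on every XOR stream of length at most $t$.
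\begin{enumerate}
\item[(a)] If $t\ge 2n$, the problem has an $\ftwo$-sketch of dimension at most $(c/\eps)\log^C(c/\eps)$ with success probability $q-\eps$.
\item[(b)] If $t\ge n\log^C(c/\eps)$, the problem has an $\ftwo$-sketch of dimension $O(c)$ with success probability $q-\eps$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:boolean} follows from part (a) with $\eps=1/12$, by taking the majority of a constant number of independent sketches. Theorem~\ref{thm:general} follows from Theorem~\ref{thm:main}, which concerns one-way protocols.

The results have the following limits. They are proved only modulo two, the sketches are non-uniform, and the constant $C$ is large. We do not know whether the polylogarithmic factor in (a) can be removed. Also, the conjecture of~\cite{KMSY18} was posed for two-player one-way protocols, and optimality at length $2n$ is its consequence for streaming. We prove this consequence directly, and make no claim about two-player protocols.

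\paragraph{Techniques.}
As in~\cite{HLY19}, we feed the algorithm random batches of updates with sum $\rz$, followed by the batch $x+\rz$. Suppose that, given the memory state before the last batch, $\rz$ is a mixture of uniform distributions on affine subspaces of codimension $k$. Then the last batch reveals only $k$ linear functions of $x$, and we have a sketch.

The argument of~\cite{HLY19} uses $\Theta(n)$ uniform batches and finds one subspace under which $\rz$ is nearly invariant. A uniform batch costs $n/2$ updates, so we can afford only three before the last one. With a bounded number of batches, a single subspace must have codimension polynomially larger than $c$~\cite{HKL26}. The reason is that a small memory can retain a slight bias in each of very many coordinates. We handle such biases differently: a bit of bias $b$ is a bit that is fixed with probability $|b|$ and is uniform otherwise. The proof has three parts.

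\begin{enumerate}
\item[(i)] \emph{Erasure.} The sum of three dense distributions is exactly a mixture of subcubes of small average codimension, provided that a sparse random set of coordinates is also erased, that is, made uniform. We construct the mixture one coordinate at a time, with relative entropy as a potential. An erasure is requested only when a coordinate is predictable from the remaining ones.
\item[(ii)] \emph{Mixing.} To produce the erasures, we choose a set $S$ of density $1/\polylog c$ and send $\polylog c$ random batches supported on $S$. This takes only a small fraction of $n$ updates. Using the polynomial Freiman--Ruzsa theorem~\cite{GGMT25}, we show that the sum of these batches is uniform on $S$ apart from $O(c)$ linear functions.
\item[(iii)] \emph{Decoupling.} These linear functions may depend on $S$ in an arbitrary way, whereas (i) needs a basis that is chosen independently of $S$. We run (ii) on three independent sets. A linear function that survives all three runs must be consistent on their overlaps. An agreement argument then gives a basis, determined by the first two runs, in which the third run erases nearly all of its coordinates.
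\end{enumerate}

Part (i) tolerates a small constant bias in one of the three batches. The updates saved in this way pay for part (ii), which keeps the total length below $2n$.

\paragraph{Simultaneous communication.}
Suppose that any number of parties hold vectors $x_1,\ldots,x_N$ and share random coins. A referee who receives their sketches can add them up. So by Theorem~\ref{thm:boolean}, an algorithm with space $c$ for streams of length $2n$ gives a simultaneous protocol for $f(x_1+\cdots+x_N)$ with $c\cdot\polylog c$ bits per party, on all inputs.

\paragraph{Previous work.}
The reductions of~\cite{LNW14,AHLW16} concern integer updates and need extremely long streams. Jiang, Liu and Yu~\cite{JLY26} treat integer streams of polynomial length. Kallaugher and Price~\cite{KP20} give exponential separations between streaming and sketching over the integers, when the stream length or the intermediate values are sufficiently restricted. For XOR streams of nearly linear length, the results of~\cite{KMSY18} assume uniformly random updates.

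The additive question behind~\cite{HLY19} is whether a sum of sets of density $2^{-c}$ is nearly invariant under a large subspace. Improving on Sanders~\cite{San12}, Hosseini, Kelley and Lovett~\cite{HKL26} obtain codimension $O(c^3)$ for two copies of a set and $O(c^2)$ for four. They also show that $k$ copies can require codimension $\Omega(c^{k/(k-1)})$. This lower bound is about convolving with an independently chosen subspace. It does not apply to our mixtures, in which the subspace is correlated with the point. Gowers, Green, Manners and Tao~\cite[Remark 2.4]{GGMT25} find a subspace of codimension $O(c)$ inside a sum of $c^{O(1)}$ copies. Part (ii) above uses their theorem and adapts their four-variable ``endgame''. It is close in spirit to the work of Cohen and Zakharov~\cite{CZ25} on sets of moderate doubling.

Part (i) is related to the decomposition of rectangles into nonnegative juntas~\cite{GLMWZ16}, and the cost of one of its steps is measured as in Wyner's common information~\cite{Wyn75}. Part (iii) uses plurality decoding, as in direct product testing~\cite{DG08,IKW12}, together with the linearity test of~\cite{BLR93}.

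\section{Sketching for streams of length $2n$}\label{sec:main}

\subsection{Model}
Random variables are usually written in bold, and $\log$ is to base two. The distance between two random variables is the total variation distance between their laws. For $S\subseteq[n]$, we identify $\ftwo^S$ with the vectors supported on $S$. We write $|x|$ for the Hamming weight of $x$, and $\ru_V$ for a fresh uniform element of a linear or affine subspace $V$.

\paragraph{Protocols.}
A \emph{streaming protocol of cost $c$} has $N$ players with inputs $x_1,\ldots,x_N\in\ftwo^n$ and shared coins. Each player except the last sends $c$ bits to the next one. The message is a function of her input, the message she received, and the coins. The last player outputs an answer, and the protocol succeeds if this answer is acceptable for $x_1+\cdots+x_N$. The \emph{weight} of the input is $|x_1|+\cdots+|x_N|$.

A streaming algorithm with space $c$ gives such a protocol. Each player feeds it one update for every nonzero coordinate of her input, and passes on its state. The length of the resulting stream is the weight of the input, which is at most $Nn$. Hence Theorem~\ref{thm:general} follows from the next theorem, after adjusting $C$.

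\begin{theorem}[Simulation theorem]\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $c\ge1$, $0<\eps\le1/4$ and $N\ge\log^C(c/\eps)$, and consider an $N$-player streaming protocol of cost $c$ for some problem.
\begin{enumerate}
\item[(a)] If it has success probability $q$ on all inputs of weight at most $2n$, then there is an $\ftwo$-sketch of dimension at most $(c/\eps)\log^C(c/\eps)$ with success probability $q-\eps$.
\item[(b)] If it has success probability $q$ on all inputs, then there is an $\ftwo$-sketch of dimension $O(c)$ with success probability $q-\eps$.
\end{enumerate}
\end{theorem}

\subsection{Three lemmas}
The following lemmas correspond to the three parts described in the introduction. They are proved in Sections~\ref{sec:mixing}--\ref{sec:erasure}, independently of each other.

\begin{lemma}[Mixing]\label{lem:mixing}
There is an absolute constant $C_1\ge1$ such that the following holds. Let $d\ge2$, $0<\eta\le1/2$ and $L\ge\log^{C_1}(d/\eta)$. Let $\ry_1,\ldots,\ry_L\in\ftwo^m$ be independent, with average entropy at least $m-d$, and let $\ry$ be their sum. Then there is a subspace $V$ of codimension $O(d)$ such that $\ry$ and $\ry+\ru_V$ are at distance at most $\eta$.
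\end{lemma}

For $0<\delta\le1$, let $\mu_\delta$ be the law of a set that contains each coordinate independently with probability $\delta$. We call a random set $\rS$ \emph{$(\delta,r)$-random} if $\Pr[\rS=S]\le2^r\mu_\delta(S)$ for all $S$. This property is preserved when we restrict to a fixed subset of the coordinates.

\begin{lemma}[Decoupling]\label{lem:decoupling}
Let $r\ge1$ be an integer. Let $(\rS_j,\rV_j)$, $j=1,2,3$, be independent pairs, where $\rS_j\subseteq[n]$ is $(\delta,r)$-random and $\rV_j$ is a subspace of $\ftwo^{\rS_j}$ of codimension at most $r$. Then there are a set $P\subseteq[n]$ of size at most $r$ and vectors $a_i\in\ftwo^P$ for $i\notin P$, all determined by the first two pairs, with the following property. With probability at least $1-4\cdot2^{-r}$, all but $O(r/\delta^4)$ elements $i\in\rS_3\setminus P$ satisfy
$$
e_i+a_i\in\rV_1+\rV_2+\rV_3 .
$$
\end{lemma}

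The last lemma fixes a constant $\beta$. Let $\pi_1,\pi_2$ be the uniform distribution, and let $\pi_3$ be the product distribution in which each bit equals $1$ with probability $(1-\beta)/2$. We use these names on any set of coordinates. Relative entropy, denoted $\KL$, is measured with natural logarithms.

\begin{lemma}[Erasure]\label{lem:erasure}
There is an absolute constant $\beta\in(0,1)$ such that the following holds. Let $\rx_1,\rx_2,\rx_3\in\ftwo^J$ be independent, and let $K=\sum_j\KL(\rx_j\|\pi_j)$. For each $T\subseteq J$ there is a random subcube $\rA_T$ of $\ftwo^J$ such that:
\begin{enumerate}
\item[(i)] $\rx_1+\rx_2+\rx_3+\ru_{\ftwo^T}$ has the same law as $\ru_{\rA_T}$.
\item[(ii)] Let $\rT\subseteq\rS\subseteq J$ be any jointly distributed sets such that $\rS$ is $(\delta,r)$-random and $|\rS\setminus\rT|\le w$ always. Then
$$
\sum_T\Pr[\rT=T]\cdot\E[\codim\rA_T]=O\left(\frac{K\log(2/\delta)+r+w}{\delta}\right).
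$$
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
Set
$$
\eta=\eps/20,\qquad L=\left\lceil\log^{C_1}\big((c+1)/\eta\big)\right\rceil,\qquad \delta=\beta/(6L).
$$
We use at most $3L+4$ players, which is at most $N$ if $C$ is large. Any other players come first and receive the input $0$.

All players except the last receive random inputs whose law does not depend on $x$. Let $\rz$ be the sum of these inputs, and let $\rmm$ be the message that reaches the last player. The last player receives $x+\rz$.

\begin{claim}\label{claim:sketch}
Suppose that for every value of the coins there is a random pair $(\rmm',\rA)$, with $\rA$ an affine subspace of codimension at most $k$, such that $(\rmm,\rz)$ is within distance $\eps'$ of $(\rmm',\ru_\rA)$. Then there is a sketch of dimension $k$ whose output on each $x$ is within distance $\eps'$ of the output of the protocol on the above inputs.
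\end{claim}
\begin{proof}
Sample the coins, then $(\rmm',\rA)$, and then one uniform point in each translate of $\rA$. On input $x$, return the answer of the last player to the message $\rmm'$ and the point chosen in $x+\rA$. This depends on $x$ only through $x+\rA$, which is determined by $k$ linear functions. The chosen point is distributed as $x+\ru_\rA$.
\end{proof}

From now on the coins are fixed. A \emph{run on $S$} consists of $L$ consecutive players who receive independent uniform vectors in $\ftwo^S$.

\begin{claim}\label{claim:run}
Fix $S$ and the message entering a run on $S$. Let $\rt$ be the $L$ messages sent in the run, and let $\ry$ be the sum of its inputs. There is a subspace $\rV\subseteq\ftwo^S$ of codimension $O(c)$, determined by $\rt$, such that $(\rt,\ry)$ and $(\rt,\ry+\ru_\rV)$ are at distance at most $2\eta$.
\end{claim}
\begin{proof}
The values of $\rt$ of probability less than $2^{-(c+1)L}$ have total probability at most $2^{-L}\le\eta$. For these, put $\rV=\ftwo^S$. Given any other value, the inputs are independent and uniform on sets whose densities have product at least $2^{-(c+1)L}$. Apply Lemma~\ref{lem:mixing} with $d=c+1$.
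\end{proof}

Part (b) follows from these two claims, using a single run on $[n]$. We turn to part (a).

\paragraph{The input distribution.}
The last player is preceded by six independent stages. The first three are single players with inputs $\rx_j\sim\pi_j$. The other three are runs on independent sets $\rS_1,\rS_2,\rS_3\sim\mu_\delta$.

For each $x$ the last input $x+\rz$ is uniform. So the expected weight is
$$
\frac n2+\frac n2+\frac{(1-\beta)n}2+\frac{3L\delta n}2+\frac n2=\Big(2-\frac\beta4\Big)n .
$$
The $n$ coordinates contribute to the weight independently, and each contributes at most $3L+4$. By Chebyshev's inequality, the weight exceeds $2n$ with probability $O(L^2/n)$. If this bound exceeds $\eta$, then $n=O(L^2/\eta)$, and the sketch that stores all of $x$ proves (a). So we may assume that, for every $x$, the protocol succeeds on our inputs with probability at least $q-\eta$.

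Let $\rV_1,\rV_2,\rV_3$ be the subspaces given by Claim~\ref{claim:run} for the three runs, and let $\rV$ be their sum. A run affects the later stages only through its last message. Applying the claim to one run at a time, we see that $(\rmm,\rz)$ is within distance $6\eta$ of $(\rmm,\rz+\ru_\rV)$. It remains to decompose the latter.

\paragraph{Conditioning on six messages.}
Condition on the messages sent at the ends of the six stages. The last of these is $\rmm$. The stages remain independent, since each is conditioned only on the event that it turns a given incoming message into a given outgoing one. Except with probability $6\eta$ over the messages, all six events have probability at least $\eta2^{-c}$. Assume that this is the case.

Choose an integer $r=O(c+\log(1/\eta))$ that is at least $c+\log(1/\eta)$ and at least the codimension bound in Claim~\ref{claim:run}. Under our conditioning, $\KL(\rx_j\|\pi_j)\le r$ for $j=1,2,3$, and the pairs $(\rS_j,\rV_j)$ satisfy the assumptions of Lemma~\ref{lem:decoupling}. Take $P$ and $(a_i)$ from that lemma, and let $J=[n]\setminus P$. Let $\mathcal E$ be the event in its conclusion, which has probability at least $1-4\eta$. On $\mathcal E$ define
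$$
\rT=\{i\in\rS_3\cap J:\ e_i+a_i\in\rV\},
$$
and otherwise let $\rT=\rS_3\cap J$. Then $|(\rS_3\cap J)\setminus\rT|\le w$ always, for some $w=O(r/\delta^4)$.

\paragraph{Changing the basis.}
Fix the outcomes of the first two runs, and hence $P$ and $(a_i)$. Define
$$
\rho(x)=x|_P+\sum_{i\in J}x_ia_i\in\ftwo^P .
$$
The linear map $x\mapsto(\rho(x),x|_J)$ is invertible, and it sends $e_i+a_i$ to $(0,e_i)$. Condition further on $\rho(\rx_1),\rho(\rx_2),\rho(\rx_3)$. The vectors $\rx_j|_J$ remain independent of each other and of the third run. Conditioning on a variable with at most $2^r$ values increases relative entropy by at most $r$ on average. So $K=\sum_j\KL(\rx_j|_J\,\|\,\pi_j)$ has average at most $6r$.

Apply Lemma~\ref{lem:erasure} to the vectors $\rx_j|_J$. Consider an outcome of the third run for which $\mathcal E$ holds. It determines $\rV=V$, $\rT=T$, and the sum $y$ of all inputs of the three runs. In the new coordinates, $V$ contains $\{0\}\times\ftwo^T$. By part (i) of the lemma, $\rz+\ru_V$ is therefore distributed as a uniform point of the random affine subspace
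$$
\rA=y+V+\big\{x:\ \rho(x)=\rho(\rx_1+\rx_2+\rx_3),\ \ x|_J\in\rA_T\big\}.
$$
Its codimension is at most $r+\codim\rA_T$.

When $\mathcal E$ fails, or the six messages are exceptional, let $\rA=\ftwo^n$. Part (ii) of the lemma, applied to $\rT\subseteq\rS_3\cap J$ and averaged over all the conditioning, gives
$$
\E[\codim\rA]=O(r/\delta^5)=O(rL^5).
$$
By Markov's inequality, there is $k=O(rL^5/\eta)$ such that $\codim\rA>k$ with probability at most $\eta$. In that case too we replace $\rA$ by $\ftwo^n$.

Altogether, $(\rmm,\rz)$ is within distance $6\eta+6\eta+4\eta+\eta=17\eta$ of $(\rmm,\ru_\rA)$. Claim~\ref{claim:sketch} gives a sketch of dimension $k\le(c/\eps)\log^C(c/\eps)$ with success probability at least $q-18\eta\ge q-\eps$. \qed

\section{Mixing with few summands}\label{sec:mixing}

\subsection{Sources}
Entropy $\HH$ and mutual information $\II$ are measured in bits. The entropic Ruzsa distance is
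$$
\mathrm{d}[\rx;\ry]=\HH(\rx'+\ry')-\tfrac12\HH(\rx)-\tfrac12\HH(\ry),
$$
where $\rx',\ry'$ are independent copies of $\rx,\ry$. We quote two results on random variables in $\ftwo^m$. The first is the entropic polynomial Freiman--Ruzsa theorem. The second is an entropic Balog--Szemer\'edi--Gowers lemma, which goes back to Tao.

\begin{theorem}[{\cite[Theorem 1.8]{GGMT25}}]\label{thm:pfr}
For every $\rx$ there is a subspace $U$ with $\mathrm{d}[\rx;\ru_U]\le6\,\mathrm{d}[\rx;\rx]$.
\end{theorem}

\begin{lemma}[{\cite[Lemma A.2]{GGMT25}}]\label{lem:bsg}
For jointly distributed $\rx,\ry$ with sum $\rz$,
$$
\E_{z\sim\rz}\mathrm{d}\big[(\rx\mid\rz=z);(\ry\mid\rz=z)\big]\le3\,\II(\rx;\ry)+2\HH(\rz)-\HH(\rx)-\HH(\ry).
$$
\end{lemma}

A \emph{source} on an $m$-dimensional space $G$ over $\ftwo$ is a pair $X=(\rx,\ra)$, where $\rx\in G$ and $\ra$ is finitely valued side information. Its \emph{deficiency} is $D(X)=m-\HH(\rx\mid\ra)$. From two independent copies of $X$ we form the sources
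$$
X^+=\big(\rx_1+\rx_2,\ (\ra_1,\ra_2)\big),\qquad X^\circ=\big(\rx_1,\ (\ra_1,\ra_2,\rx_1+\rx_2)\big).
$$
They satisfy $D(X^+)\le D(X)$ and, by the chain rule, $D(X^+)+D(X^\circ)=2D(X)$.

For a subspace $W$ of linear functions on $G$, let $x_W$ denote the values of these functions at $x$. Let $\rz\in G$ be uniform, and let $\ro_i=(\ra_i,\rz+\rx_i)$, where the $(\rx_i,\ra_i)$ are copies of $X$, independent of each other and of $\rz$. We call the $\ro_i$ \emph{observations} for $X$. The source is \emph{$(M,\lambda)$-flat} if
$$
\II(\rz_W;\ro_1,\ldots,\ro_M)\le\lambda\dim W\qquad\text{for all }W .
$$
Using just one observation, flatness gives
\begin{equation}\label{eq:flat}
\dim W-\HH(\rx_W\mid\ra)\le\lambda\dim W .
\end{equation}
An observation for $X^\circ$ is equivalent to two observations for $X$. An observation for $X^+$ can be generated from one for $X$ with independent randomness. Thus if $X$ is $(2M,\lambda)$-flat, then $X^+$ and $X^\circ$ are $(M,\lambda)$-flat.

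\subsection{Proof of Lemma~\ref{lem:mixing}}
We first show that adding two copies of a flat source removes most of its deficiency.

\begin{claim}\label{claim:contraction}
If $X$ is $(2^j,\lambda)$-flat, then $D(X^+)\le\kappa_jD(X)$, where $\kappa_j=(288/289)^j+4\lambda$.
\end{claim}
\begin{proof}
The case $j=0$ is trivial. Assume the claim for $j$, and let $X$ be $(2^{j+1},\lambda)$-flat. Put
$$
D=D(X),\qquad\sigma=D(X^+),\qquad\sigma_1=D((X^+)^+),\qquad\sigma_2=D((X^\circ)^+).
$$
By induction, $\sigma_1+\sigma_2\le\kappa_j(D(X^+)+D(X^\circ))=2\kappa_jD$.

Take four independent copies of $X$, and let $\ra$ be all their side information. Define
$$
\rv=\rx_1+\rx_2,\qquad\rw=\rx_1+\rx_3,\qquad\rs=\rx_1+\rx_2+\rx_3+\rx_4,\qquad I=\II(\rv;\rw\mid\rs,\ra).
$$
We have $\HH(\rw,\rs\mid\ra)=2m-2\sigma$, $\HH(\rs\mid\ra)=m-\sigma_1$ and $\HH(\rw\mid\rv,\rs,\ra)=m-\sigma_2$. Hence
\begin{equation}\label{eq:I}
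I=\sigma_1+\sigma_2-2\sigma\le2\kappa_jD-2\sigma .
\end{equation}
As $I\ge0$ and $\sigma_1\le\sigma$, this also shows that $\sigma\le\sigma_2$. We will prove
\begin{equation}\label{eq:endgame}
\sigma_2\le144I+4\lambda D .
\end{equation}
Together these give $289\sigma\le(288\kappa_j+4\lambda)D=289\kappa_{j+1}D$, as required.

Let $b$ be a value of $(\ra_1,\ra_2,\rx_1+\rx_2)$, and let $b'$ be a value of $(\ra_3,\ra_4,\rx_3+\rx_4)$. These two variables are independent, and together they are equivalent to $(\rv,\rs,\ra)$. Let $\ry=(\rx_1\mid b)$ and $\ry'=(\rx_3\mid b')$ be independent. Put $\rf=\ry+\ry'$, which has the conditional law of $\rw$, and let $\Delta=\mathrm{d}[\rf;\rf]$.

Apply Lemma~\ref{lem:bsg} to $\rw$ and $\rv+\rw$, conditioned on each value of $(\rs,\ra)$, and average. Permuting the first three copies of $X$ permutes $\rv,\rw,\rv+\rw$. So their entropies given $(\rs,\ra)$ are equal, and each pair has conditional mutual information $I$. Once $\rv$ is fixed, $\rv+\rw$ is a translate of $\rw$. The lemma therefore gives
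$$
\E_{b,b'}\Delta\le3I .
$$

Fix $b,b'$. Let $U$ be given by Theorem~\ref{thm:pfr} for $\rf$, and let $W$ be its annihilator. Since $\HH(\rf+\ru_U)=\HH(\rf_W)+\dim U$, we have
$$
\HH(\rf_W)+\big(\HH(\rf_W)+\dim U-\HH(\rf)\big)=2\,\mathrm{d}[\rf;\ru_U]\le12\Delta .
$$
Both summands on the left are nonnegative. It follows that
\begin{equation}\label{eq:W}
\HH(\ry_W),\ \HH(\ry'_W)\le\HH(\rf_W)\le12\Delta,\qquad\dim W\ge m-\HH(\rf)-12\Delta .
\end{equation}

The space $W$ depends on both $b$ and $b'$. To use flatness, we compare it with a space that depends on $b$ alone. Let $R=R(b)$ maximize $\phi(R)=\dim R-2\HH(\ry_R)$ over subspaces of linear functions. We have $\phi(R)\ge0$ and $\HH(\ry_R)\ge\dim R-(m-\HH(\ry))$, so
$$
\dim R\le2(m-\HH(\ry)).
$$
By submodularity of entropy, $\phi(R\cap W)+\phi(R+W)\ge\phi(R)+\phi(W)$. The choice of $R$ and \eqref{eq:W} then give
$$
\dim(R\cap W)\ge\phi(R\cap W)\ge\phi(W)\ge m-\HH(\rf)-36\Delta .
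$$
Consequently,
$$
\dim R-\HH(\ry'_R)\ge\dim(R\cap W)-\HH(\ry'_{R\cap W})\ge m-\HH(\rf)-48\Delta .
$$
For fixed $b$, the average of the left side over $b'$ is at most $\lambda\dim R$, by \eqref{eq:flat} for $X^\circ$. Averaging over $b$ as well, we get $\sigma_2-144I\le2\lambda D(X^\circ)\le4\lambda D$. This is \eqref{eq:endgame}.
\end{proof}

Next we show that any source becomes flat once a few linear functions are revealed. Given a decomposition $G=G'\oplus G''$, write $\rx=\rx'+\rx''$ accordingly. The \emph{restriction} of $X$ to $G'$ is the source $(\rx',(\ra,\rx''))$ on $G'$. By the chain rule, its deficiency is at most $D(X)$.

\begin{claim}\label{claim:flatten}
For every integer $M\ge1$, there is a subspace $G'$ of codimension at most $M^2D(X)$ such that the restriction of $X$ to $G'$ is $(M,1/M)$-flat.
\end{claim}
\begin{proof}
Write $\ro=(\ro_1,\ldots,\ro_M)$, and let $W$ maximize $\II(\rz_W;\ro)-\dim W/M$. The observations are independent given $\rz$, so $\II(\rz;\ro)\le M\,\II(\rz;\ro_1)=MD(X)$. The maximum is nonnegative, and hence $\dim W\le M^2D(X)$. For every $W'\supseteq W$, maximality and the chain rule give
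$$
\II(\rz_{W'};\ro\mid\rz_W)\le(\dim W'-\dim W)/M .
$$
Let $G'$ be the common kernel of $W$, and let $G''$ be any complement. Conditioned on $\rz_W$, an observation for $X$ is equivalent to an observation for the restriction. So the last inequality is the required flatness.
\end{proof}

We now alternate the two claims. Let $X_0$ be the source that picks a uniform index $i\in[L]$, outputs a sample of $\ry_i$, and has $i$ as its side information. It is a source on $G_0=\ftwo^m$, and $D(X_0)\le d$. Define
$$
\theta=\log(289/288),\qquad h_0=0,\qquad h_{j+1}=(1+\theta/4)h_j+1,\qquad M_j=2^{\lceil h_j/4+4/\theta\rceil}.
$$
Suppose that $X_j$ is a source on $G_j$ with $D(X_j)\le d2^{-h_j}$. By Claim~\ref{claim:flatten}, it has an $(M_j,1/M_j)$-flat restriction $Y$ to a subspace $G_{j+1}$, whose codimension in $G_j$ is $O(d2^{-h_j/2})$. Let $X_{j+1}=Y^+$. By Claim~\ref{claim:contraction},
$$
D(X_{j+1})\le5M_j^{-\theta}\cdot d2^{-h_j}\le d2^{-h_{j+1}} .
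$$
Stop at the first $t$ with $d2^{-h_t}\le\eta^2/4$, and let $V=G_t$. Since $h_j\ge j$, the codimension of $V$ is $O(d)$. Since $h_j$ grows geometrically, $t=O(\log\log(d/\eta))$. Thus $4^t\le L$ if $C_1$ is large enough.

The source $X_t$ is built from $2^t$ independent copies of $X_0$. Let $\rs$ be the sum of their vectors. The side information of $X_t$ contains all $2^t$ indices, and the vector of $X_t$ differs from $\rs$ by a function of this side information. So given the side information, $\rs$ lies in one coset of $V$. By Pinsker's inequality, its average distance from the uniform distribution on that coset is at most $\sqrt{D(X_t)}\le\eta/2$. By convexity, the average distance between $\rs$ and $\rs+\ru_V$ given only the indices is also at most $\eta/2$.

The indices are distinct with probability at least $1-4^t/(2L)\ge1/2$. So for some distinct indices the distance is at most $\eta$. For these, $\rs$ is distributed as a partial sum of $\ry_1,\ldots,\ry_L$. Adding the remaining independent summands does not increase the distance. \qed

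\section{Decoupling the basis from the erased set}\label{sec:decoupling}

\subsection{Sampling}
For a fixed set $F$, the average of $2^{-|F\cap S|}$ over $S\sim\mu_\delta$ is $(1-\delta/2)^{|F|}\le2^{-\delta|F|/2}$. So every $(\delta,r)$-random set $\rS$ satisfies
\begin{equation}\label{eq:moment}
\E\,2^{\delta|F|/2-|F\cap\rS|}\le2^r .
\end{equation}
Fix a family of at most $2^\ell$ sets. By Markov's inequality and a union bound, with probability at least $1-2^{-r}$ every $F$ in the family satisfies
\begin{equation}\label{eq:sample}
|F|\le(2/\delta)\big(|F\cap\rS|+\ell+2r\big).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:decoupling}}
Let $\Gamma_j\subseteq\ftwo^{\rS_j}$ be the orthogonal complement of $\rV_j$ in $\ftwo^{\rS_j}$, so that $|\Gamma_j|\le2^r$. Let $\Gamma$ be the subspace of those $\gamma\in\Gamma_1$ that agree on $\rS_1\cap\rS_2$ with some element of $\Gamma_2$. We will extend the elements of $\Gamma$ linearly to all of $[n]$, and show that this extension predicts most values on $\rS_3$. Along the way we exclude four events, each of probability at most $2^{-r}$.

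A \emph{patch} is a pair $(T,\gamma')$ with $T\subseteq[n]$ and $\gamma'\in\ftwo^T$. We call $T$ its domain. Let $\nu$ be the overall law of the patch $(\rS_2,\gamma')$, where $\gamma'$ is uniform in $\Gamma_2$. Note that $\nu$ is a fixed distribution. For $\gamma\in\Gamma_1$, let $E_\gamma$ be the set of patches that agree with $(\rS_1,\gamma)$ wherever both are defined.

Given the first pair, the probability that $\gamma\in\Gamma$ is at most $2^r\nu(E_\gamma)$. By a union bound over $\Gamma_1$, outside a first excluded event we have
\begin{equation}\label{eq:popular}
\nu(E_\gamma)\ge2^{-3r}\qquad\text{for all }\gamma\in\Gamma .
\end{equation}

\paragraph{Extending one vector.}
Draw two independent patches from $\nu$, and let $B$ be the set of coordinates where both are defined and differ. Since $2^\delta(1-\delta)\le1$, we have $\E\big[2^{\delta|B|}1_{B\cap\rS_1=\emptyset}\big]\le2^r$. Outside a second excluded event, the value of $\rS_1$ is such that this expectation, taken over the patches alone, is at most $2^{2r}$.

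Fix $\gamma\in\Gamma$, and let $\nu_\gamma$ be $\nu$ conditioned on $E_\gamma$. Two patches in $E_\gamma$ cannot differ inside $\rS_1$. So by \eqref{eq:popular}, two independent patches from $\nu_\gamma$ satisfy $\E\,2^{\delta|B|}\le2^{8r}$. Let $p_i^b$ be the probability that a patch from $\nu_\gamma$ is defined at $i$ and has the value $b$ there. By Jensen's inequality,
$$
\sum_i2p_i^0p_i^1=\E|B|\le8r/\delta .
$$
Let $F=\{i:p_i^0+p_i^1<\delta/4\}$. The domain of a patch from $\nu_\gamma$ is $(\delta,4r)$-random. So \eqref{eq:moment} and Jensen's inequality give $\delta|F|/2-\delta|F|/4\le4r$, that is, $|F|\le16r/\delta$.

Define $\Phi_\gamma\in\ftwo^n$ by choosing at each $i$ a value $b$ that maximizes $p_i^b$. We can take $\Phi_\gamma$ to equal $\gamma$ on $\rS_1$, because there the other value has probability zero. The expected number of places where a patch from $\nu_\gamma$ differs from $\Phi_\gamma$ is
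$$
\sum_i\min(p_i^0,p_i^1)\le\frac{\delta|F|}8+\frac8\delta\sum_{i\notin F}p_i^0p_i^1\le\frac{34r}{\delta^2}.
$$
Let $w_1=68r/\delta^2$ and $p=2^{-3r-1}$. For $\Phi\in\ftwo^n$, let $\mathcal N(\Phi)$ be the set of patches that differ from $\Phi$ in at most $w_1$ places of their domain. Call $\Phi$ \emph{popular} if $\nu(\mathcal N(\Phi))\ge p$. By Markov's inequality and \eqref{eq:popular}, every $\Phi_\gamma$ is popular.

\paragraph{A short list.}
Let $w_2=(2/\delta)(2w_1+11r)=O(r/\delta^3)$. Suppose that $\Phi$ and $\Phi'$ differ in more than $w_2$ coordinates. The domain of a patch in $\mathcal N(\Phi)\cap\mathcal N(\Phi')$ contains at most $2w_1$ of these coordinates. So by \eqref{eq:moment},
$$
\nu\big(\mathcal N(\Phi)\cap\mathcal N(\Phi')\big)\le2^{-10r}\le p^2/4 .
$$
Let $\mathcal L$ be a maximal set of popular vectors with pairwise Hamming distances more than $w_2$. If it had $2/p$ elements, the union of their sets $\mathcal N(\Phi)$ would have measure at least $2-\frac12(2/p)^2(p^2/4)>1$. Hence $|\mathcal L|<2^{3r+2}$. The list $\mathcal L$ depends only on $\nu$, and every $\Phi_\gamma$ is within Hamming distance $w_2$ of one of its elements.

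\paragraph{Making the extension linear.}
Outside a third excluded event, \eqref{eq:sample} holds for $\rS_1$ and the supports of all vectors in $\mathcal L+\mathcal L+\mathcal L$, with $\ell=O(r)$. For $\gamma,\gamma'\in\Gamma$, the vector $\Phi_\gamma+\Phi_{\gamma'}+\Phi_{\gamma+\gamma'}$ vanishes on $\rS_1$. It is also within Hamming distance $3w_2$ of an element of $\mathcal L+\mathcal L+\mathcal L$. That element has at most $3w_2$ ones in $\rS_1$, so its weight is $O(w_2/\delta)$. Therefore, for some $w_3=O(r/\delta^4)$,
$$
|\Phi_\gamma+\Phi_{\gamma'}+\Phi_{\gamma+\gamma'}|\le w_3\qquad\text{for all }\gamma,\gamma'\in\Gamma .
$$
By the analysis of the linearity test~\cite{BLR93,BCHKS96}, any $g:\Gamma\to\ftwo$ differs from some linear function on at most a $\Pr[g(\gamma)+g(\gamma')\ne g(\gamma+\gamma')]$ fraction of $\Gamma$. Applying this to each coordinate gives a linear map $\Lambda:\Gamma\to\ftwo^n$ with $\E_\gamma|\Phi_\gamma+\Lambda\gamma|\le w_3$. For a fixed $\gamma$, write
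$$
\Phi_\gamma+\Lambda\gamma=(\Phi_\gamma+\Phi_{\gamma'}+\Phi_{\gamma+\gamma'})+(\Phi_{\gamma'}+\Lambda\gamma')+\big(\Phi_{\gamma+\gamma'}+\Lambda(\gamma+\gamma')\big).
$$
Averaging the weights over $\gamma'$ shows that $|\Phi_\gamma+\Lambda\gamma|\le3w_3$ for every $\gamma\in\Gamma$.

Choose $P\subseteq\rS_1$ such that restriction to $P$ is an isomorphism from $\Gamma$ to $\ftwo^P$. Then $|P|\le r$. For $i\notin P$, choose $a_i\in\ftwo^P$ such that $(\Lambda\gamma)_i=\langle\gamma,a_i\rangle$ for all $\gamma\in\Gamma$. If one of the three excluded events occurred, take $P=\emptyset$ and $a_i=0$ instead. So far we have used only the first two pairs.

\paragraph{The third set.}
Consider the supports of the vectors $\gamma''+\Psi|_{\rS_3}$, for $\gamma''\in\Gamma_3$ and $\Psi\in\mathcal L$. This family has size $2^{O(r)}$ and is independent of $\rS_1$. Outside a fourth excluded event, \eqref{eq:sample} holds for it and $\rS_1$.

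Let $\varphi\in\ftwo^n$ be orthogonal to $\rV=\rV_1+\rV_2+\rV_3$. Then $\varphi|_{\rS_j}\in\Gamma_j$ for each $j$, and so $\gamma=\varphi|_{\rS_1}$ belongs to $\Gamma$. Take $\Psi\in\mathcal L$ within Hamming distance $w_2$ of $\Phi_\gamma$. Since $\varphi$ and $\Phi_\gamma$ agree on $\rS_1$, the vector $(\varphi+\Psi)|_{\rS_3}$ has at most $w_2$ ones in $\rS_1$. By \eqref{eq:sample}, its weight is $O(w_2/\delta)$. Also $|\Psi+\Lambda\gamma|\le w_2+3w_3$. We conclude that
$$
\big(\varphi+\Lambda(\varphi|_{\rS_1})\big)\big|_{\rS_3}
$$
has weight $O(r/\delta^4)$ for every $\varphi\in\rV^\perp$.

These vectors form a linear space. A uniform element of a linear space is nonzero with probability $1/2$ at each coordinate of the union of the supports. So this union has size $O(r/\delta^4)$. For every $i\in\rS_3\setminus P$ outside it and every $\varphi\in\rV^\perp$,
$$
\langle\varphi,e_i+a_i\rangle=\varphi_i+\big(\Lambda(\varphi|_{\rS_1})\big)_i=0 .
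$$
This means that $e_i+a_i\in\rV$. \qed

\section{Sums of three distributions with erasures}\label{sec:erasure}

\subsection{Processing one coordinate}
Let $\tau\in(0,1/2)$ be a small constant to be chosen, and put $\beta=\tau/2$. Let $\beta_1=\beta_2=0$ and $\beta_3=\beta$, so that $\beta_j$ is the mean of $(-1)^{x_i}$ under $\pi_j$. The \emph{potential} of three independent vectors $\rx_1,\rx_2,\rx_3$ is $\sum_j\KL(\rx_j\|\pi_j)$.

Single out one coordinate. Let $\bm\xi_j\in\{-1,1\}$ be the bit of $\rx_j$ in this coordinate, written as a sign, and let $\ry_j$ be the rest of $\rx_j$. Define
$$
b_j(\ry_j)=\E[\bm\xi_j\mid\ry_j],\qquad Q=\sum_{j=1}^3\E(b_j-\beta_j)^2 .
$$
By the chain rule and Pinsker's inequality,
\begin{equation}\label{eq:gain}
\sum_j\KL(\ry_j\|\pi_j)\le\sum_j\KL(\rx_j\|\pi_j)-Q/2 .
\end{equation}
So forgetting the coordinate lowers the potential by at least $Q/2$. The next claim shows that, when $Q$ is small, part of this gain is enough to separate the coordinate from the rest of the sum.

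\begin{claim}\label{claim:split}
There are absolute constants $\tau,Q_0>0$ such that the following holds whenever $Q\le Q_0$. The law of $\rx_1+\rx_2+\rx_3$ is a finite mixture of laws in which the chosen coordinate is either fixed or an independent uniform bit, and the remaining coordinates are the sum of three independent vectors. The coordinate is fixed with probability $O(Q)$. The expected potential of the three new vectors is at most the old potential minus $Q/20$.
\end{claim}

\begin{proof}
Let $z\in\{-1,1\}$ stand for the value of $\bm\xi_1\bm\xi_2\bm\xi_3$. Take as reference measure the product of the uniform law of $z$ and the laws of $\ry_1,\ry_2,\ry_3$. The true joint law of these four variables has density $1+zb_1b_2b_3$. We will write this density as a sum of terms
\begin{equation}\label{eq:term}
\omega\cdot\chi(z)\cdot g_1(\ry_1)g_2(\ry_2)g_3(\ry_3),\qquad\omega\ge0,\quad g_j\ge0,\quad\chi\in\{1,\,1+z,\,1-z\}.
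\end{equation}
Such a term is a component of the mixture, with probability $\omega\prod_j\E g_j$. Terms of probability zero are discarded. In this component the $\ry_j$ are independent, with their laws reweighted by $g_j/\E g_j$. The coordinate is uniform if $\chi=1$, and is fixed otherwise.

Let $\Ent g=\E[g\ln(g/\E g)]$. Define the \emph{cost} of the term \eqref{eq:term} to be
$$
\omega\sum_j\Ent(g_j)\prod_{l\ne j}\E g_l .
$$
This is the probability of the term, multiplied by the total relative entropy of the reweighted laws from the laws of the $\ry_j$. For each $j$, the reweighted laws average to the law of $\ry_j$. Hence the expected new potential equals $\sum_j\KL(\ry_j\|\pi_j)$ plus the total cost. By \eqref{eq:gain}, it suffices to achieve total cost at most $0.45Q$.

We use two bounds on $\Ent$. First, Jensen's inequality gives
\begin{equation}\label{eq:ent1}
\Ent g\le2(\E g)\ln\big(\|g\|_2/\E g\big)\le\|g\|_2 .
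\end{equation}
Second, $\Ent(1+g)\le\E[(1+g)\ln(1+g)-g]$, and therefore
\begin{equation}\label{eq:ent2}
\Ent(1+g)\le\E g^2\quad\text{if }g\ge-1,\qquad\Ent(1+g)\le\tfrac12\E g^2\quad\text{if }g\ge0 .
\end{equation}
Below, $O(\cdot)$ hides constants that do not depend on $\tau$, while $O_\tau(\cdot)$ may depend on $\tau$. We assume $Q\le1$.

\medskip\noindent\emph{Small and large biases.}
Write $b_j=\tau b_j'+(1-\tau)b_j''$, where $b_j'$ is $b_j/\tau$ truncated to $[-1,1]$. Then
$$
\alpha_j:=|b_j''|=\frac{\max(|b_j|-\tau,0)}{1-\tau}\in[0,1].
$$
We have $\alpha_j\le|b_j-\beta_j|/(1-\tau)$, and $\alpha_j>0$ implies $|b_j-\beta_j|>\tau/2$. Thus
\begin{equation}\label{eq:alpha}
\sum_j\E\alpha_j^2\le\frac{Q}{(1-\tau)^2},\qquad\E\alpha_j\le\frac{4Q}{\tau^2}.
\end{equation}
Expanding one factor at a time,
$$
b_1b_2b_3=\tau\cdot b_1b_2b_3'+\tau(1-\tau)\cdot b_1b_2'b_3''+\tau(1-\tau)^2\cdot b_1'b_2''b_3''+(1-\tau)^3\cdot b_1''b_2''b_3'' .
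$$
The four coefficients sum to one. So $1+zb_1b_2b_3$ is a convex combination of four expressions of the form $1+zf_1f_2f_3$. For any functions $u_j$ with $|f_j|\le u_j\le1$, we have
\begin{equation}\label{eq:majorant}
1+zf_1f_2f_3=(1-u_1u_2u_3)+\sum_{s\in\{-1,1\}^3}(1+zs_1s_2s_3)\prod_{j}\frac{u_j+s_jf_j}2 .
\end{equation}
The eight terms in the sum have the form \eqref{eq:term}, with $0\le g_j\le u_j$. They will be the only terms that fix the coordinate. It remains to choose the $u_j$ and to decompose $1-u_1u_2u_3$.

\medskip\noindent\emph{The first three products.}
Each of these has one factor $b_j'$, for which we take $u_j=1$. For the other two factors we take $u_j=|f_j|$. Call these two functions $u$ and $\tilde u$. Both have $L^2$ norm $O(\sqrt Q)$, by \eqref{eq:alpha} and because $\beta_1=\beta_2=0$. We use the identity
$$
1-u\tilde u=\tfrac12(1+u)(1-\tilde u)+\tfrac12(1-u)(1+\tilde u).
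$$
These two terms have cost $O(Q)$ by \eqref{eq:ent2}. By \eqref{eq:ent1}, the eight terms in \eqref{eq:majorant} have cost and probability $O(\|u\|_2\|\tilde u\|_2)=O(Q)$. The coefficients of the three products sum to at most $3\tau$. So they contribute $O(\tau Q)$ both to the cost and to the probability of fixing.

\medskip\noindent\emph{The last product.}
Here we take $u_j=\alpha_j$, and use the identity
$$
1-\alpha_1\alpha_2\alpha_3=\frac13\sum_j(1-\alpha_j)\prod_{l\ne j}\Big(1+\frac{\alpha_l}2\Big)+\frac14\sum_j(1-\alpha_j)\prod_{l\ne j}\alpha_l ,
$$
which is checked by expanding both sums. In the first sum every factor has mean at most $1+O_\tau(Q)$. By \eqref{eq:ent2}, the cost of this sum is at most
$$
(1+O_\tau(Q))\sum_j\Big(\frac13\Ent(1-\alpha_j)+\frac23\Ent\big(1+\tfrac{\alpha_j}2\big)\Big)\le(1+O_\tau(Q))\cdot\frac5{12}\sum_j\E\alpha_j^2 .
$$
After multiplying by the coefficient $(1-\tau)^3$, this is at most $\frac5{12}Q+O_\tau(Q^2)$.

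Now consider a term of the second sum, or one of the eight terms in \eqref{eq:majorant}. All its factors lie in $[0,1]$, and at least two of them satisfy $g_j\le\alpha_j$. By \eqref{eq:ent1} and \eqref{eq:alpha}, these two have $\Ent g_j=O(\sqrt Q)$ and $\E g_j=O_\tau(Q)$. So the term has cost $O_\tau(Q^{3/2})$ and probability $O_\tau(Q^2)$.

\medskip
The total cost is thus at most $\big(\frac5{12}+O(\tau)+O_\tau(\sqrt Q)\big)Q$. Choosing first $\tau$ and then $Q_0$ small enough makes this at most $0.45Q$. The coordinate is fixed with probability $O(Q)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:erasure}}
Given $T$, we process the coordinates of $J$ in order. Each processed coordinate is either declared free or fixed to a value. We also maintain three independent vectors on the unprocessed coordinates, starting from $\rx_1,\rx_2,\rx_3$. At coordinate $i$ we compute $Q$ for the current vectors, and proceed as follows.
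\begin{enumerate}
\item If $Q\le Q_0$, sample a component of the mixture in Claim~\ref{claim:split}. Free or fix the coordinate accordingly, and continue with the three new vectors.
\item If $Q>Q_0$, \emph{query} whether $i\in T$.
\begin{enumerate}
\item If $i\in T$, declare the coordinate free and continue with $\ry_1,\ry_2,\ry_3$.
\item If $i\notin T$, sample $\bm\xi_1,\bm\xi_2,\bm\xi_3$ and fix the coordinate to the resulting value of the sum. Continue with each $\ry_j$ conditioned on $\bm\xi_j$.
\end{enumerate}
\end{enumerate}
At the end we have a subcube. Let $\rA_T$ be its sum with $\ftwo^T$.

Each state of this procedure describes a distribution on $\ftwo^J$: the free coordinates are uniform, the fixed ones have their values, and the unprocessed ones are the sum of the current vectors. Steps 1 and 2(b) preserve this distribution on average. Step 2(a) replaces a coordinate in $T$ by a uniform bit, which makes no difference once $\ru_{\ftwo^T}$ is added. This proves (i).

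For (ii) we count the fixed coordinates. For each $T$, the potential starts at $K$ and is always nonnegative. In expectation, it drops by at least $Q/20$ in step 1 and by at least $Q_0/2$ in step 2(a). By the chain rule, it does not increase in expectation in step 2(b). So the expected number of coordinates fixed in step 1 is $O(K)$, and the expected number of positive queries is $O(K)$. It remains to bound the total number of queries when $T=\rT$.

Sample in advance the random choice that the procedure would make after each possible history, independently of $(\rS,\rT)$. The procedure becomes a deterministic decision tree that queries membership in $T$. For a leaf $v$, let $F_v$ be the set of queried coordinates, and let $k_v$ be the number of positive answers. If each query were answered positively with probability $\delta/8$, independently, then $v$ would be reached with probability at least
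$$
p_v=(\delta/8)^{k_v}\,2^{-\delta|F_v|/4},
$$
because $1-\delta/8\ge2^{-\delta/4}$. Hence $\sum_vp_v\le1$, and \eqref{eq:moment} gives
$$
\E\sum_vp_v\,2^{\delta|F_v|/2-|F_v\cap\rS|}\le2^r .
$$
Keep only the term of the leaf $\rv$ that is reached on $\rT$. This leaf satisfies $|F_\rv\cap\rS|\le k_\rv+w$. By Jensen's inequality,
$$
\frac\delta4\,\E|F_\rv|\le r+w+\log(16/\delta)\cdot\E k_\rv .
$$
Finally, average over the choices sampled in advance. Then $\E k_\rv=O(K)$, so the expected number of queries is $O\big((K\log(2/\delta)+r+w)/\delta\big)$. This bounds the number of coordinates fixed in step 2(b), and proves (ii). \qed

\end{document}
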